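# Free Material and Topology Optimization for Thin Shells: Asymptotic Optimality of the Sandwich

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stiffest distribution of a linearly elastic material in a three-dimensional layer of thickness $t$ around a smooth curved surface. The surface is given by one chart, its clamped and free edges meet at convex corners or not at all, and the loads are square-integrable tractions on the two faces. We prove that every design can be replaced by a lighter sandwich, with two solid skins and a porous core, which is as stiff for all loads simultaneously, up to a factor $1+O(t^{1/8})$ and an additive error of order $t^{1/8}$. No assumption is made on the curvature, the volume fraction or the growth of the compliance as $t\to0$. Hence three-dimensional topology optimization of such shells is asymptotically a convex problem for two scalar fields on the midsurface. We also show that Free Material Optimization (FMO) for Naghdi shells is asymptotically exact for materials that are constant across the thickness, and that it misses the solid optimum by at most the sharp factor 4.

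**Keywords:** Free Material Optimization, Topology Optimization, Shells, Sandwich Structures, Dimension Reduction.

## 1 Introduction

Thin-walled structures are usually optimized within a shell model, although the object to be built is a solid. In Free Material Optimization [4, 18] the design variable is the whole elasticity tensor. This approach was applied to Mindlin plates in [3] and to Naghdi shells by Gaile [12], who proves existence of optimal materials and derives a semidefinite program. Other methods of shell design also start from a two-dimensional model; see [13, 15]. Two questions remain. An optimized material is degenerate and may vary on any scale, so it is not clear that the shell model still describes a solid. Nor is it clear how the result compares with the best structure that can be cut from an ordinary material, with ribs, holes, lattices or microstructure.

The sandwich has long been the expected optimum; in plastic design the idea goes back at least to Drucker and Shield [9]. The closest rigorous work is by Bouchitté, Fragalà and Seppecher [6], following [5]. For a flat plate and one load, they pass to the limit $t\to0$ in the three-dimensional problem and obtain a convex limit problem with layered solutions. For a curved shell there is no single limit problem. Even for a homogeneous material the order of the compliance depends on curvature and supports [7]. Elliptic shells with a free edge have an ill-posed membrane limit [10], and the computed scaling need not settle as the thickness decreases [2].

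In this article we avoid the limit and compare solid and shell at the same thickness, uniformly over all designs. The setting is that of the abstract, made precise in Section 2. We obtain the following results.

- Every design is dominated by a sandwich that does not depend on the load (Theorem 2). The compliance is multiplied by at most $1+ct^{1/8}$ and increased by at most $ct^{1/8}\|f\|^2/V$, where $f$ is the load and $V$ the material budget.
- Up to the same errors, the nonconvex solid problem equals a convex shell problem, for single, multiple and worst-case loads (Theorem 3).
- Up to errors of order $t^{1/4}$, the problem of [12] with face loads is solid FMO restricted to tensors that are constant across the thickness. This restriction costs at most a factor 4. For one load, the solid FMO value is asymptotically attained by a sandwich of one isotropic material (Theorem 4).

To our knowledge these results are new for curved shells, and the domination for all loads at once is new for plates as well. The main tool is a smoothing operator that reproduces rigid motions and turns an arbitrary solid strain into a Kirchhoff–Love strain (Lemma 2). It uses a rotation field in the manner of Friesecke, James and Müller [11]. The foam in the core is a standard homogenization construction [1, 16].

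We do not treat edge loads, point loads, buckling or a minimum feature size, and we do not claim that the exponents are optimal.

**Table of frequently used symbols**

| Symbol | Description | Definition |
|---|---|---|
| $\Omega_t,\ \nu$ | solid shell, normalized volume | Sect. 2 |
| $\langle F\rangle$ | mean across the thickness | Sect. 2 |
| $\gamma,\chi,\zeta$ | membrane, bending and shear strain | (3) |
| $\mathrm{comp},\ \mathrm{comp}_N,\ \mathrm{comp}_K$ | solid, Naghdi and Koiter compliance | (2), (5), (6) |
| $T,\ T^*$ | smoothing operator and its adjoint | Sect. 3 |
| $w_E$ | smoothed material distribution | (11) |
| $A,\ A_0$ | given material, its plane stress tensor | Sect. 4 |

## 2 The Solid and Its Shell Models

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain, clamped on a nonempty open part $\partial\omega_0$ of its boundary. We assume that there are a bounded Lipschitz domain $\hat\omega\supset\omega$ with $\partial\omega_0=\partial\omega\cap\hat\omega$ and a field $Y\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ such that, for all small $s>0$,

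$$
B(x+sY(x),2s)\subset\begin{cases}\hat\omega&\text{for }x\in\overline\omega,\\ \hat\omega\setminus\overline\omega&\text{for }x\in\overline{\partial\omega_0}.\end{cases}\tag{1}
$$

This holds if $\partial\omega$ is piecewise smooth and its clamped and free parts meet only at convex corners, or not at all. One attaches a collar to the clamped part and takes $Y$ large, pointing outwards there and inwards on the free part. Both examples of [12] are clamped in this way.

The midsurface is given by a smooth embedding $\Phi$ of a neighbourhood of $\overline{\hat\omega}$ into $\mathbb R^3$. We write $a_\alpha=\partial_\alpha\Phi$, $n$ for the unit normal, $\partial_\alpha n=-b_\alpha^\lambda a_\lambda$, $dS=\sqrt a\,dx$ and $|\omega|=\int_\omega dS$. With $I=(-t/2,t/2)$ and $\Theta(x,z)=\Phi(x)+zn(x)$, the solid shell is $\Omega_t=\Theta(\omega\times I)$, which we identify with $\omega\times I$. We put

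$$g_\alpha=\partial_\alpha\Theta,\qquad \langle F\rangle=t^{-1}\int_IF\,dz,\qquad d\nu=t^{-1}dS\,dz.$$

The true volume element is $t(1+O(t))\,d\nu$. The error terms and the weight margin in the theorems below absorb this difference.

Unless they carry indices, tensors are written in a fixed smooth orthonormal frame $(\tau_1,\tau_2,n)$. We regard $\mathrm{Sym}(2)$ as the tangential block of $\mathrm{Sym}(3)$, denote the tangential part of $e$ by $e_\parallel$, and write $E[e]=Ee\cdot e$. A *design* is a bounded measurable field of positive semidefinite tensors.

Let $\mathcal V$ be the space of fields $U\in H^1(\Omega_t;\mathbb R^3)$ that vanish on $\partial\omega_0\times I$, and let $e(U)=\operatorname{sym}\nabla U$. A load is a pair $f=(f^+,f^-)\in L^2(\omega;\mathbb R^3)^2$, with norm $\|f\|$ and work

$$\ell(U)=\int_\omega f^+\cdot U(x,t/2)+f^-\cdot U(x,-t/2)\,dS.$$

The compliance of a solid design $E$ is

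$$
\mathrm{comp}(E,f)=\sup_{U\in\mathcal V}\ 2\ell(U)-\int E[e(U)]\,d\nu\ \in[0,\infty].\tag{2}
$$

Naghdi's displacements form the space $\mathcal U$ of pairs $(u,\theta)\in H^1(\omega;\mathbb R^3)^2$ with $\theta\cdot n=0$ and $u=\theta=0$ on $\partial\omega_0$. Their strains are

$$
\gamma_{\alpha\beta}=\operatorname{sym}(\partial_\alpha u\cdot a_\beta),\quad
\chi_{\alpha\beta}=\operatorname{sym}(\partial_\alpha\theta\cdot a_\beta+\partial_\alpha u\cdot\partial_\beta n),\quad
\zeta_\alpha=\tfrac12(\theta\cdot a_\alpha+\partial_\alpha u\cdot n).\tag{3}
$$

The field $U=u+z\theta$ has the covariant strains

$$
e_{\alpha\beta}=\gamma_{\alpha\beta}+z\chi_{\alpha\beta}+z^2\kappa_{\alpha\beta},\quad e_{\alpha3}=\zeta_\alpha,\quad e_{33}=0,\qquad \kappa_{\alpha\beta}=\operatorname{sym}(\partial_\alpha\theta\cdot\partial_\beta n).\tag{4}
$$

For tensor fields $C(x)$ and $D(x)$ we set

$$
\mathrm{comp}_N(C,D,f)=\sup_{(u,\theta)\in\mathcal U}\ 2\ell(u+z\theta)-\int_\omega C[\gamma]+\tfrac{t^2}{12}C[\chi]+D[\zeta]\,dS.\tag{5}
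$$

For $f^+=f^-$ this is the compliance of [12] without edge loads, multiplied by $2/t$.

Koiter's model imposes $\zeta=0$, that is, $\theta=\theta(u):=-(\partial_\alpha u\cdot n)a^\alpha$. Let $\mathcal U_K=\{u:(u,\theta(u))\in\mathcal U\}$. For a *layered* design $C(x,z)$ on $\mathrm{Sym}(2)$ we set

$$
\mathrm{comp}_K(C,f)=\sup_{u\in\mathcal U_K}\ 2\ell(u+z\theta(u))-\int C[\gamma+z\chi]\,d\nu.\tag{6}
$$

Differentiating $\theta\cdot a_\beta=-\partial_\beta u\cdot n$ gives

$$\chi_{\alpha\beta}=\partial_\alpha\theta\cdot a_\beta+\partial_\beta u\cdot\partial_\alpha n=-(\partial_{\alpha\beta}u-\Gamma^\lambda_{\alpha\beta}\partial_\lambda u)\cdot n.$$

Therefore $\kappa_{\alpha\beta}=-\operatorname{sym}(b^\lambda_\beta\chi_{\alpha\lambda})-b^\lambda_\beta b^\mu_\alpha\gamma_{\lambda\mu}$, and (4) yields

$$
e(u+z\theta(u))=\gamma+z\chi+O(t)\,(|\gamma|+t|\chi|).\tag{7}
$$

Throughout, $t<t_0$. The number $t_0$ and the generic constant $c$ depend only on the geometric data and on the map $L$ or the material $A$ introduced below. They never depend on the design, the load or the material budget.

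## 3 The Comparison Estimates

Put $r=\sqrt t$ and choose $\varepsilon,\delta$ with

$$
t^{1/4}\le\varepsilon\le t^{1/8},\qquad t/\varepsilon\le\delta\le\varepsilon r.\tag{8}
$$

Fix an even smooth probability density $j$ supported in the unit disc. For $F$ defined on $\hat\omega$ let

$$T_sF(x)=\int j(y)\,F\big(x+sY(x)+sy\big)\,dy\quad(x\in\overline\omega),\qquad T=T_\delta.$$

The adjoint with respect to $dS$ is

$$T^*F(q)=a(q)^{-1/2}\int_\omega\delta^{-2}j\Big(\frac{q-x}\delta-Y(x)\Big)F(x)\,dS(x),$$

which is smooth near $\overline\omega$. Both operators act at fixed $z$. We also use the kernel

$$k(x)=\frac{\delta}{(\delta+|x|)^3}+\frac{r}{(\delta+|x|)(r+|x|)^2},\qquad\int_{\mathbb R^2}k\le3\pi.$$

In convolutions with $k$, functions are extended by zero. For $F\ge0$ we have

$$
\int_\omega T^*F\,dS\le\int_\omega F\,dS,\qquad T^*1\le1+c\delta,\qquad T^*F+\delta|\nabla T^*F|\le c\,k*F.\tag{9}
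$$

The second bound holds because $x\mapsto x+\delta Y(x)$ has Jacobian $1+O(\delta)$. If $\xi$ vanishes outside $\omega\times I$, Jensen's inequality gives

$$
\int C[T\xi]\,d\nu\le\int(T^*C)[\xi]\,d\nu.\tag{10}
$$

Given $V>0$ and a solid or layered design $E$, define

$$
w_E=V+k*\langle\operatorname{tr}E\rangle.\tag{11}
$$

This continuous function satisfies

$$
\int_\omega w_E\,dS\le c\Big(V+\int\operatorname{tr}E\,d\nu\Big),\quad w_E\le V+c\sup\operatorname{tr}E,\quad w_E(x)\le\Big(1+\frac{|x-y|}{\delta}\Big)^3w_E(y).\tag{12}
$$

Finally, fix a linear map $L:\mathrm{Sym}(2)\to\mathrm{Sym}(3)$ with $(L\xi)_\parallel=\xi$. The next theorem says that any design can be transferred between the models, if it is smoothed and a small amount of isotropic material is added.

**Theorem 1.** *There is a constant $\Lambda$, with the same dependence as $c$, such that the following holds under (8) for all $V>0$ and all loads $f$.*

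*(i) For every solid design $E$,*
$$\mathrm{comp}_K\big(T^*(L^\top EL)+\Lambda\varepsilon w_E\,\mathrm{Id},\,f\big)\le(1+c\varepsilon)\,\mathrm{comp}(E,f)+c\varepsilon\|f\|^2/V.$$

*(ii) For every layered design $C$, with $T^*C$ acting on $e_\parallel$,*
$$\mathrm{comp}\big(T^*C+\Lambda\varepsilon w_C\,\mathrm{Id},\,f\big)\le(1+c\varepsilon)\,\mathrm{comp}_K(C,f)+c\varepsilon\|f\|^2/V.$$

*(iii) If $C$ is independent of $z$, the right-hand side of (ii) also bounds*
$$\mathrm{comp}_N(T^*C+\Lambda\varepsilon w_C\,\mathrm{Id},\ \Lambda\varepsilon w_C\,\mathrm{Id},\ f).$$

*Proof.* We extend fields in $\mathcal V$ by zero to $\hat\omega\times I$ and use two lemmas, which are proved in Appendix A.

**Lemma 1.** *For every $U\in\mathcal V$ there is $\varphi\in H^1(\hat\omega;\mathbb R^3)$, vanishing at distance more than $ct$ from $\omega$, such that*
$$G^2:=\big\langle|\nabla U-\varphi\times{}|^2\big\rangle+t^2|\nabla\varphi|^2$$
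*satisfies*
$$\int_{\hat\omega}wG^2\,dx\le c\int w|e(U)|^2d\nu$$
*for every positive weight $w$ with the last property in (12). Here $\varphi\times{}$ denotes the skew matrix of $\varphi$.*

**Lemma 2.** *Let $U\in\mathcal V$ and $\tilde G=k*G$. There are $v\in\mathcal U_K$ and $\hat U\in\mathcal V$ such that, almost everywhere in $\omega\times I$,*
$$
|\gamma(v)+z\chi(v)-Te_\parallel(U)|+|e(\hat U)-L\,Te_\parallel(U)|\le c\varepsilon\tilde G(x).\tag{13}
$$
*Moreover, for $U'=\hat U$ and for $U'=v+z\theta(v)$,*
$$
|\ell(U)-\ell(U')|\le c\varepsilon\|f\|\,\|e(U)\|_{L^2(\nu)}.\tag{14}
$$

Let $m$ be the mean trace $\langle\operatorname{tr}\,\cdot\,\rangle$ of the given design, and let $w=V+k*m$. Since $\tilde G^2\le3\pi\,k*G^2$, Lemma 1 gives

$$
\int_\omega m\tilde G^2dS\le c\int_{\hat\omega}(k*m)G^2dx\le c\int w|e(U)|^2d\nu.\tag{15}
$$

By (14) and $w\ge V$,

$$
2|\ell(U)-\ell(U')|\le\varepsilon\int w|e(U)|^2d\nu+c\varepsilon\|f\|^2/V.\tag{16}
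$$

We also use, for any positive semidefinite $Q$,

$$
Q[\xi+\xi']\le(1+\varepsilon)Q[\xi]+2\varepsilon^{-1}(\operatorname{tr}Q)|\xi'|^2.\tag{17}
$$

(ii) Let $U\in\mathcal V$. From (13), (17), (10) and (15),

$$\int C[\gamma(v)+z\chi(v)]\,d\nu\le(1+\varepsilon)\int T^*C[e_\parallel(U)]\,d\nu+c\varepsilon\int w|e(U)|^2d\nu.$$

Together with (16), and for $\Lambda$ large, this gives

$$2\ell(U)-\int(T^*C+\Lambda\varepsilon w\,\mathrm{Id})[e(U)]\,d\nu\le2\ell(v+z\theta(v))-\frac1{1+\varepsilon}\int C[\gamma(v)+z\chi(v)]\,d\nu+\frac{c\varepsilon\|f\|^2}V.$$

The first two terms on the right are together at most $(1+\varepsilon)\,\mathrm{comp}_K(C,f)$.

(i) Let $u\in\mathcal U_K$, $U=u+z\theta(u)$ and $C=L^\top EL$. In the same way,

$$\int E[e(\hat U)]\,d\nu\le(1+\varepsilon)\int T^*C[e_\parallel(U)]\,d\nu+c\varepsilon\int w|e(U)|^2d\nu.$$

We have $\langle\operatorname{tr}T^*C\rangle\le cw$ by (9), and $|\gamma|^2+t^2|\chi|^2\le12\langle|\gamma+z\chi|^2\rangle$. By (7) and (17), the right-hand side is therefore at most

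$$(1+\varepsilon)^2\int T^*C[\gamma+z\chi]\,d\nu+c\varepsilon\int w|\gamma+z\chi|^2d\nu,$$

where $\gamma,\chi$ are the strains of $u$. We conclude as before, using (16) with $U'=\hat U$.

(iii) Let $(u,\theta)\in\mathcal U$, $U=u+z\theta$ and $\eta^2=|\gamma|^2+t^2|\chi|^2+|\zeta|^2$. The coefficient of $z$ in $\partial_\alpha U-\varphi\times g_\alpha$ is $\partial_\alpha\theta-\varphi\times\partial_\alpha n$, so this vector is bounded by $cG/t$. Since $(\varphi\times\partial_\alpha n)\cdot\partial_\beta n$ is antisymmetric, $t|\kappa|\le cG$. By (4),

$$|e_\parallel(U)-\gamma-z\chi|\le ct(\eta+G),\qquad|e(U)|\le c(\eta+tG).$$

We insert the second bound into Lemma 1 and absorb the term with $t^2G^2$, obtaining $\int wG^2dx\le c\int w\eta^2dS$. By (17), the energy of $U$ for the solid design in (ii) is thus at most

$$(1+\varepsilon)\int_\omega T^*C[\gamma]+\tfrac{t^2}{12}T^*C[\chi]\,dS+c\varepsilon\int_\omega w\eta^2dS.$$

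Hence (iii) follows from (ii) after enlarging $\Lambda$, which preserves (i) and (ii). $\square$

## 4 The Sandwich Problem

Let $A$ be a positive definite elasticity tensor that is constant in the frame, for instance any isotropic tensor. Its plane stress tensor $A_0$ and the map $L$ are defined by

$$A_0[\xi]=\min\{A[e]:e_\parallel=\xi\}=A[L\xi].$$

A *density* is a measurable function $\rho:\Omega_t\to[0,1]$. It has weight $\int\rho\,d\nu$ and compliance $\mathrm{comp}(\rho,f):=\mathrm{comp}(\rho A,f)$. Structures made of material and void are the densities with values in $\{0,1\}$, and we identify them with sets.

A *sandwich* is a set obtained from $\Omega_t$ by removing finitely many disjoint closed cubes from a core

$$\Omega_c=\{(x,z):z_-(x)<z<z_+(x)\},$$

where $z_->-t/2$ and $z_+<t/2$ are continuous. The two skins outside the core are solid.

**Theorem 2.** *Let $\varepsilon=t^{1/8}$ and $0<V\le|\omega|$. For every density $\rho$ of weight at most $V$ there is a sandwich $\Sigma$ of weight at most $(1-\varepsilon)V$, of which at most $c\varepsilon V$ lies in the core, such that*

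$$\mathrm{comp}(\Sigma,f)\le(1+c\varepsilon)\,\mathrm{comp}(\rho,f)+c\varepsilon\|f\|^2/V\qquad\text{for all loads }f.$$

*Proof.* We use Theorem 1 at the scales $\delta_1=t^{5/8}$ and $\delta_2=t^{7/8}$. Both satisfy (8), and $\delta_2/\delta_1=\varepsilon^2$. The corresponding adjoints are denoted by $T_1^*$ and $T_2^*$.

*Step 1: from the solid to the shell.* Let $w_1=w_{\rho A}$ at scale $\delta_1$, and put

$$\rho_1=(1-\Lambda_1\varepsilon)T_1^*\rho,$$

with a constant $\Lambda_1\ge2$ to be fixed in Step 4. By (9), $\rho_1\le1-\varepsilon$, and its weight is at most $(1-\Lambda_1\varepsilon)V$. Theorem 1(i) gives

$$
\mathrm{comp}_K(\rho_1A_0+\Lambda\varepsilon w_1\mathrm{Id},f)\le\frac{1+c\varepsilon}{1-\Lambda_1\varepsilon}\,\mathrm{comp}(\rho,f)+c\varepsilon\|f\|^2/V.\tag{18}
$$

*Step 2: collecting the void.* Define

$$h=\langle1-\rho_1\rangle\ge\varepsilon,\qquad z_c=h^{-1}\langle(1-\rho_1)z/t\rangle,\qquad I_c=t\,(z_c-h/2,\ z_c+h/2).$$

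Since $0\le1-\rho_1\le1$, we have $|z_c|\le(1-h)/2$, so $I_c(x)\subset I$. Let $\rho_2(x,\cdot)$ be the indicator function of $I\setminus I_c(x)$.

The difference $\rho_2-\rho_1$ is orthogonal to the affine functions of $z$. It is nonpositive on $I_c$ and nonnegative elsewhere. The convex function $z\mapsto A_0[\gamma+z\chi]$, minus its affine interpolant at the ends of $I_c$, has the same signs. Hence

$$
\langle\rho_2\rangle=\langle\rho_1\rangle,\qquad\big\langle\rho_2A_0[\gamma+z\chi]\big\rangle\ge\big\langle\rho_1A_0[\gamma+z\chi]\big\rangle\quad\text{for all }\gamma,\chi.\tag{19}
$$

Thus (18) also holds for the design $C=\rho_2A_0+\Lambda\varepsilon w_1\mathrm{Id}$.

*Step 3: back to the solid.* By (9), $|\nabla h|+|\nabla(hz_c)|\le cw_1/\delta_1$ near $\overline\omega$. Since $h\ge\varepsilon$, it follows that $|\nabla z_c|\le cw_1/(\varepsilon\delta_1)$.

The value $T_2^*F(q)$ involves only points $x$ with $|x-q|\le c\delta_2$. For these points, (12) shows that the ends of $I_c(x)$ and $I_c(q)$ differ by at most $c_1t\varepsilon w_1(q)$, with a constant $c_1$. We define the core by

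$$z_\pm=t\big(z_c\pm(h/2-c_1\varepsilon w_1)\big).$$

Then $T_2^*\rho_2=0$ on $\Omega_c$, while $T_2^*\rho_2\le1+c\delta_2$ everywhere. Moreover, $T_2^*w_1\le cw_1$.

Let $w_2=w_C$ at scale $\delta_2$. By (12), both $w_1$ and $w_2$ are bounded by $c$ and have integral at most $cV$. The design $E'=T_2^*C+\Lambda\varepsilon w_2\mathrm{Id}$ of Theorem 1(ii) therefore satisfies

$$
E'\preceq(1+c\varepsilon)A\ \text{ outside }\Omega_c,\qquad E'\preceq c\varepsilon(w_1+w_2)\,\mathrm{Id}\ \text{ in }\Omega_c.\tag{20}
$$

*Step 4: the core.* Let $c_0$ be one third of the least eigenvalue of $A$. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $\Omega_c\subset\Omega_t$ be open, $p:\overline{\Omega_t}\to(0,1/4]$ continuous and $s>0$. Let $E_p=A$ outside $\Omega_c$ and $E_p=c_0p\,\mathrm{Id}$ in $\Omega_c$. One can remove finitely many disjoint closed cubes from $\Omega_c$ so that the remaining part $\Sigma$ of $\Omega_t$ satisfies*

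$$\nu(\Sigma\cap\Omega_c)\le6\int p\,d\nu+s,\qquad\mathrm{comp}(\Sigma,f)\le\mathrm{comp}(E_p,f)+s\|f\|^2\quad\text{for all }f.$$

Take $p=c_2\varepsilon(w_1+w_2)$, with a constant $c_2$ so large that (20) gives $E'\preceq(1+c\varepsilon)E_p$. Then $p\le1/4$ for small $t$. Take $s=\min\{\varepsilon V,\varepsilon/V\}$.

The core of $\Sigma$ weighs at most $c\varepsilon V$, and the skins weigh at most

$$\int\rho_2\,d\nu+2c_1\varepsilon\int_\omega w_1\,dS\le(1-\Lambda_1\varepsilon+c\varepsilon)V.$$

These constants do not depend on $\Lambda_1$. We fix $\Lambda_1$ so that the total weight is at most $(1-\varepsilon)V$. The compliance bound now follows by combining Lemma 3, Theorem 1(ii), (19) and (18). $\square$

## 5 The Convex Problem

A *load programme* is a nonempty set $\mathcal P$ of finite lists $(f_1,\dots,f_N)$ with $\sum\|f_i\|^2\le1$. It may depend on $t$. In each model, the objective is

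$$\sup_{(f_1,\dots,f_N)\in\mathcal P}\ \sum_i\mathrm{comp}(\,\cdot\,,f_i).$$

This includes single loads, weighted multiple loads and worst-case loads. We write

$$J\lesssim_\varepsilon J'\quad\text{if}\quad J\le(1+c\varepsilon)J'+c\varepsilon/V,$$

and $J\simeq_\varepsilon J'$ if both directions hold. Since the designs built in Theorems 1 and 2 do not depend on the load, those theorems give the relation $\lesssim_\varepsilon$ for every programme.

Suppose that $\mathcal P$ contains a load, independent of $t$, with $f^++f^-\ne0$. Testing with $u+z\theta(u)$ for a fixed $u\in C_c^\infty(\omega)$ shows that all optimal values below are at least $c(f)/V$ for small $t$, with $c(f)>0$. In this case $J\simeq_\varepsilon J'$ means $J/J'=1+O(\varepsilon)$.

Let $J_{01}$ and $J_{\rm dens}$ be the infima of the solid objective over sets and over densities of weight at most $V\le|\omega|$. Let $J_K$ be the infimum of the Koiter objective over the designs $\rho A_0$, with the same densities $\rho$.

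**Theorem 3.** *(a) For every load programme,*

$$J_{01}\simeq_{t^{1/8}}J_K,\qquad J_{\rm dens}\simeq_{t^{1/4}}J_K.$$

*The value $J_K$ is attained by a design with two solid skins. It is the value of the convex problem for two fields $m_0,m_1$ on $\omega$ with the constraints*

$$0\le m_0\le1,\qquad|m_1|\le\tfrac12m_0(1-m_0),\qquad\int_\omega m_0\,dS\le V$$

*and the elastic energy*

$$
\int_\omega m_0A_0[\gamma]+2tm_1\,A_0\gamma\cdot\chi+t^2\Big(\frac{1-(1-m_0)^3}{12}-\frac{m_1^2}{1-m_0}\Big)A_0[\chi]\,dS,\tag{21}
$$

*where $0/0=0$.*

*(b) For a single load, put $Q_u=A_0[\gamma(u)+z\chi(u)]$. Then*

$$J_K=\sup_{u\in\mathcal U_K,\ \alpha\ge0}\mathcal D(u,\alpha),\qquad\mathcal D(u,\alpha)=2\ell(u+z\theta(u))-\alpha V-\int(Q_u-\alpha)_+\,d\nu.$$

*(c) In the setting of (b), let $0\le s\le1$, $\varepsilon=t^{1/4}$ and $\delta=t^{3/4}$. Suppose that $\mathcal D(u,\alpha)\ge(1-s)J_K$, and that the density $\rho$ has weight at most $V$ and $\mathrm{comp}(\rho,f)\le(1+s)J_K$. Then there is a density $\rho'$ with $\|\rho'-T^*\rho\|_{L^1(\nu)}\le c\varepsilon V$ and*

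$$\int\big|\rho'-\mathbf 1_{\{Q_u>\alpha\}}\big|\,|Q_u-\alpha|\,d\nu\le c(s+\varepsilon)(J_K+1/V).$$

Since $Q_u$ is convex in $z$, the set $\{Q_u>\alpha\}$ consists of at most two skins. Part (c) thus says that, after averaging along the surface, every nearly optimal design has this form wherever $Q_u$ is not close to $\alpha$.

*Proof.* (a) Take $\varepsilon=t^{1/4}$ and $\delta=t^{3/4}$. For an admissible $\rho$, the designs produced by Theorem 1(i) from $\rho A$ and by Theorem 1(ii) from $\rho A_0$ are bounded above by $\tilde\rho A_0$ and $\tilde\rho A$, respectively. Here $\tilde\rho=T^*\rho+c\varepsilon w_{\rho A}$. By (9) and (12),

$$\rho'=\tilde\rho/(1+c'\varepsilon)$$

is admissible for a suitable constant $c'$. Hence $J_{\rm dens}\simeq_\varepsilon J_K$. Theorem 2 gives $J_{\rm dens}\le J_{01}\lesssim_{t^{1/8}}J_{\rm dens}$.

The Koiter objective is a supremum of weak\* continuous affine functions of $\rho$, so it attains its minimum on the weak\* compact admissible set. By the rearrangement (19), which is not needed where $h=0$, we may take a minimizer with two skins. Its moments $m_0=\langle\rho\rangle$ and $m_1=\langle\rho z/t\rangle$ satisfy $h=1-m_0$ and $hz_c=-m_1$. Then

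$$\langle\rho z^2/t^2\rangle=\tfrac1{12}-\tfrac{h^3}{12}-hz_c^2,$$

which gives (21). The condition $I_c\subset I$ gives the constraint on $m_1$. The constraints are convex and (21) is concave in $(m_0,m_1)$, so the objective is convex.

(b) The expression in (6) is continuous and concave in $u$, and weak\* continuous and affine in $\rho$. As the admissible densities form a compact convex set, Sion's minimax theorem [17] allows us to exchange the infimum and the supremum. It remains to use

$$\max_\rho\int\rho\,Q_u\,d\nu=\min_{\alpha\ge0}\Big(\alpha V+\int(Q_u-\alpha)_+\,d\nu\Big).$$

(c) Take $\rho'$ from (a). Testing (6) with $u$ gives

$$\mathrm{comp}_K(\rho'A_0,f)\ge\mathcal D(u,\alpha)+\int(Q_u-\alpha)_+-\rho'(Q_u-\alpha)\,d\nu.$$

The last integrand is the one in the claim. By Theorem 1(i), the left-hand side is at most $(1+c\varepsilon)(1+s)J_K+c\varepsilon/V$. $\square$

## 6 The Free Material Problem

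### 6.1 Comparison with the solid

Let $\rho^+\in(0,\infty]$ and $0<V\le\rho^+|\omega|$. We consider four optimal values.

- $J_{\rm solid}$: solid designs with $\operatorname{tr}E\le\rho^+$ and $\int\operatorname{tr}E\,d\nu\le V$.
- $J_{\rm hom}$: the same problem with $E$ independent of $z$.
- $J_{\rm lay}$: layered Koiter designs with the same bounds on $\operatorname{tr}C$.
- $J_N$: Naghdi designs with the same bounds on $\operatorname{tr}C+\frac12\operatorname{tr}D$.

The last one is the problem of [12] with lower bound $\rho^-=0$, with traces taken in an orthonormal frame and resources divided by $t$.

**Theorem 4.** *Let $\varepsilon=t^{1/4}$. The following holds with constants independent of $V$, $\rho^+$ and the load programme.*

*(a) $J_N\simeq_\varepsilon J_{\rm hom}$ and $J_{\rm solid}\simeq_\varepsilon J_{\rm lay}$.*

*(b) $J_{\rm solid}\lesssim_\varepsilon J_N\lesssim_\varepsilon4J_{\rm solid}$. The factor 4 cannot be replaced by a smaller number.*

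*(c) For a single load and $\rho^+<\infty$, we have $J_{\rm solid}\simeq_{t^{1/8}}J_{01}$. Here $J_{01}$ refers to sets of weight at most $V/\rho^+$, made of the isotropic material with Young's modulus $\rho^+$ and Poisson ratio zero. The infimum may be restricted to sandwiches.*

*Proof.* (a) Take $L\xi=\xi$ and $\delta=t^{3/4}$. Then $\operatorname{tr}L^\top EL\le\operatorname{tr}E$. By (9) and (12), the designs produced by Theorem 1 violate the two trace bounds by a factor of at most $1+c\varepsilon$. Dividing by this factor makes them admissible, so $J_{\rm solid}\simeq_\varepsilon J_{\rm lay}$.

These operations preserve independence of $z$. Hence $J_{\rm hom}\simeq_\varepsilon J'$, where $J'$ is the Koiter value for designs independent of $z$. Restricting the supremum in (5) to $\zeta=0$ shows $J'\le J_N$, and Theorem 1(iii) gives $J_N\lesssim_\varepsilon J'$.

(b) Clearly $J_{\rm lay}\le J'$. For $|z|\le t/2$,

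$$C[\gamma+z\chi]\le4C[\gamma]+\tfrac43z^2C[\chi]\le4\big(C[\gamma]+\tfrac{t^2}{12}C[\chi]\big).$$

So $\mathrm{comp}_K(\langle C\rangle,f)\le4\,\mathrm{comp}_K(C,f)$, and $J'\le4J_{\rm lay}$. Sharpness is shown in Section 6.2.

(c) By scaling we may assume $\rho^+=1$, so that $A=\mathrm{Id}$. We recall the known reduction of single-load FMO to a density problem [4, 18]. Since $E\preceq(\operatorname{tr}E)\,\mathrm{Id}$, we have $J_{\rm dens}\le J_{\rm solid}$.

Conversely, let $\mathrm{comp}(\rho,f)<\infty$. The Riesz theorem gives a symmetric field $\xi$ with

$$\ell(U)=\int\rho\,\xi\cdot e(U)\,d\nu\quad(U\in\mathcal V),\qquad\int\rho|\xi|^2d\nu=\mathrm{comp}(\rho,f).$$

Let $E=\rho\,\xi\otimes\xi/|\xi|^2$, with $E=0$ where $\xi=0$. Then $\operatorname{tr}E\le\rho$ and $\mathrm{comp}(E,f)\le\mathrm{comp}(\rho,f)$. Thus $J_{\rm solid}=J_{\rm dens}$, and Theorem 2 applies. $\square$

### 6.2 Example

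Let the midsurface be the flat unit square, clamped at $x_1=0$, with the single load $f^+=(1,0,0)$, $f^-=0$. For $u\in\mathcal U_K$, integration by parts gives

$$\ell(u+z\theta(u))=\int_\omega(1-x_1)\big(\gamma_{11}+\tfrac t2\chi_{11}\big)\,dx.$$

The field $u=(x_1,0,-3x_1^2/t)$ has $\gamma_{11}=1$, $\chi_{11}=6/t$ and work 2. Its energy is at most $4V$ for every admissible design independent of $z$. Testing with multiples of $u$ gives $J'\ge1/V$.

Now take two skins of thickness $ht$, with $0<h<1/2$, and define $\lambda_\pm$ by

$$\lambda_++\lambda_-=1,\qquad(\lambda_+-\lambda_-)(1-h)=1.$$

Let $\sigma=(1-x_1)\lambda_\pm/h$ in the upper and lower skin, and $\sigma=0$ between them. Then

$$\ell(u+z\theta(u))=\int\sigma(\gamma_{11}+z\chi_{11})\,d\nu,\qquad Z:=\int|\sigma|\,d\nu=\frac1{2(1-h)}.$$

The design $C[\xi]=(V/Z)|\sigma|\,\xi_{11}^2$ is admissible if $\rho^+\ge2V/h$, and its compliance is at most $Z^2/V$. By Theorem 4(a) and its proof,

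$$\liminf_{t\to0}J_N/J_{\rm solid}\ge4(1-h)^2,$$

and $h$ can be taken arbitrarily small.

## A Proof of Lemmas 1, 2 and 3

*Proof of Lemma 1.* We follow the construction of [11]. On a bounded John domain, Korn's inequality

$$\|\nabla U-\varphi_0\times{}\|_{L^2}\le c\|e(U)\|_{L^2}$$

holds with $\varphi_0\times{}$ the mean of the skew part of $\nabla U$, and with $c$ depending only on the John constant [8].

Choose a maximal $t$-separated set $\{x_i\}$ in $\hat\omega$. Choose a partition of unity $\pi_i$ on $\hat\omega$, supported in $B(x_i,2t)$, with $|\nabla\pi_i|\le c/t$. Since $\hat\omega$ is Lipschitz, there are cells $Q_i$, uniformly bi-Lipschitz equivalent to a square of side $t$, with

$$B(x_i,4t)\cap\hat\omega\subset Q_i\subset B(x_i,ct)\cap\hat\omega.$$

The sets $\Theta(Q_i\times I)$ are John domains with a uniform constant. Let $\varphi_i$ be the mean rotation of $U$ on this set, and put $\varphi=\sum\pi_i\varphi_i$. Then $\varphi=0$ at distance more than $ct$ from $\omega$.

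If the supports of $\pi_i$ and $\pi_l$ meet in $\hat\omega$, then $Q_i\cap Q_l$ has area at least $t^2/c$. Korn's inequality on both cells gives

$$t^2|\varphi_i-\varphi_l|^2\le c\int_{Q_i\cup Q_l}\langle|e(U)|^2\rangle\,dx.$$

On the support of $\pi_i$, the quantity $|\varphi-\varphi_i|+t|\nabla\varphi|$ is bounded by $c\sum_l|\varphi_i-\varphi_l|$, the sum running over these neighbours. The integral of $G^2$ over this support is therefore at most $c\int_{B(x_i,ct)\cap\hat\omega}\langle|e(U)|^2\rangle\,dx$. These discs have bounded overlap, and $w$ varies by a bounded factor on each of them. Summation proves the claim. $\square$

*Proof of Lemma 2.* For $s\in\{\delta,r\}$, let $M_sF(x)$ be the mean of $|F|$ over $B(x+sY(x),s)$. The definition of $k$ gives $M_sG\le c\tilde G$. For a smooth coefficient $g$, moving the derivative onto $j$ gives

$$
|T_s(g\,\partial_\alpha F)|+|\partial_\alpha T_s(gF)|\le\frac cs\,M_sF.\tag{22}
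$$

The chain rule gives

$$
\partial_\alpha T_sF=T_s(\partial_\alpha F)+s\,\partial_\alpha Y^\beta\,T_s(\partial_\beta F).\tag{23}
$$

By (8), each of $t/\delta$, $\delta/r$, $\delta$ and $r$ is at most $\varepsilon$. Note also that $r/t=1/r$.

*Step 1: the strain of $U$.* Put

$$u=\langle U\rangle,\qquad\sigma_\alpha=\partial_\alpha u-\varphi\times a_\alpha,\qquad R=U-u-z\,\varphi\times n.$$

Then $\sigma_\alpha=\langle\partial_\alpha U-\varphi\times g_\alpha\rangle$, so $|\sigma|\le cG$. Moreover, $\langle R\rangle=0$ and $\partial_zR=\partial_zU-\varphi\times n$. Hence $|R(x,z)|\le tG(x)$ for all $z$, including the faces. Define

$$\gamma^0_{\alpha\beta}=\operatorname{sym}(\sigma_\alpha\cdot a_\beta)=\gamma_{\alpha\beta}(u),\qquad\chi^0_{\alpha\beta}=\operatorname{sym}\big((\partial_\alpha\varphi\times n)\cdot a_\beta\big).$$

They satisfy $|\gamma^0|+t|\chi^0|\le cG$. From

$$\partial_\alpha U=\sigma_\alpha+\varphi\times g_\alpha+z\,\partial_\alpha\varphi\times n+\partial_\alpha R$$

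we obtain

$$e_{\alpha\beta}(U)=\gamma^0_{\alpha\beta}+z\chi^0_{\alpha\beta}+\operatorname{sym}(\partial_\alpha R\cdot g_\beta)+O(tG).$$

We pass to frame components and apply (22) to the term containing $R$. This gives, for almost every $z$,

$$
Te_\parallel(U)=T\gamma^0+z\,T\chi^0+O(\varepsilon\tilde G).\tag{24}
$$

For $\gamma^0$ and $t\chi^0$, the change between covariant and frame components commutes with $T$ up to $O(\delta\tilde G)$. We may therefore use covariant components in Step 3.

*Step 2: the smoothed rotation.* Let $\psi=T_r\varphi$. We claim that

$$
|\nabla\psi|+r|\nabla^2\psi|\le\frac{c\tilde G}t,\qquad|\partial_\alpha\psi\cdot n|\le\frac{c\tilde G}r,\qquad M_\delta\big(\varphi-\psi(x)\big)(x)\le\frac{c\tilde G(x)}r.\tag{25}
$$

The first bound follows from (22), (23) and $t|\nabla\varphi|\le G$.

For the second, $\partial_1\partial_2u=\partial_2\partial_1u$ gives

$$\partial_2\sigma_1-\partial_1\sigma_2=\partial_1\varphi\times a_2-\partial_2\varphi\times a_1$$

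in the sense of distributions. Multiplying by $a_\alpha$, we find

$$\sqrt a\;\partial_\alpha\varphi\cdot n=-a_\alpha\cdot(\partial_2\sigma_1-\partial_1\sigma_2).$$

By (22), $|T_r(\partial_\alpha\varphi\cdot n)|\le c\tilde G/r$. Freezing $n$ at $x$, and the last term of (23), both cost $O(r\tilde G/t)=O(\tilde G/r)$.

For the third, note that $\mathcal K=\bigcup_{0<s\le r}B(x+sY(x),2s)$ is a convex subset of $\hat\omega$ with diameter at most $cr$. The potential estimate on convex sets [14, Lemma 7.16], with the mean weighted by $j$, gives

$$|\varphi(q)-\psi(x)|\le c\int_{\mathcal K}\frac{|\nabla\varphi(y)|}{|q-y|}\,dy\qquad\text{for a.e. }q\in\mathcal K.$$

The mean of $|q-y|^{-1}$ over $q\in B(x+\delta Y(x),\delta)$ is at most $c/(\delta+|x-y|)$. For $y\in\mathcal K$ this is at most $cr\,k(x-y)$. This proves (25).

*Step 3: the shell displacement.* Define

$$d=\Phi-T\Phi,\qquad v=Tu+\psi\times d.$$

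Here $|d|+|\nabla d|\le c\delta$, and $d$ is tangential up to $O(\delta^2)$. The field $v$ is smooth. It vanishes near $\partial\omega_0$, by (1) and because $\varphi=0$ at distance more than $ct$ from $\omega$. Thus $v\in\mathcal U_K$.

The construction reproduces rigid rotations. If we subtract $\varphi_0\times\Theta$ from $U$ and the constant $\varphi_0$ from $\varphi$, then $\psi$ changes by $\varphi_0$ and $v$ by $\varphi_0\times\Phi$. The quantities $\sigma$, $G$, $\gamma^0$, $\chi^0$, $\gamma(v)$, $\chi(v)$ and $\theta(v)-\psi\times n$ do not change. To estimate them at a point $x$, we may therefore assume $\psi(x)=0$. By (25),

$$M_\delta\varphi+M_\delta(\nabla u)\le c\tilde G/r\quad\text{at }x.$$

At $x$ we have $\partial_\alpha v=\partial_\alpha Tu+\partial_\alpha\psi\times d$. By (23), and freezing $a_\beta$,

$$\operatorname{sym}(\partial_\alpha Tu\cdot a_\beta)=T\gamma^0_{\alpha\beta}+O(\delta\tilde G/r).$$

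The vector $d\times a_\beta$ is normal up to $O(\delta^2)$. Hence (25) gives

$$|(\partial_\alpha\psi\times d)\cdot a_\beta|=|\partial_\alpha\psi\cdot(d\times a_\beta)|\le c(\delta/r+\delta^2/t)\,\tilde G\le c\varepsilon\tilde G.$$

We also have $|\nabla v(x)|\le c\tilde G/r$. Consequently,

$$
\gamma(v)=T\gamma^0+O(\varepsilon\tilde G),\qquad|\theta(v)-\psi\times n|\le c\tilde G/r.\tag{26}
$$

For the second derivatives, (25) and $\psi(x)=0$ give

$$t\,|\nabla^2(\psi\times d)|\le c(\delta/r+\delta)\,\tilde G.$$

Next, $\partial_{\alpha\beta}u=\partial_\alpha\sigma_\beta+\partial_\alpha\varphi\times a_\beta+\varphi\times\partial_\alpha a_\beta$. By (22),

$$T(\partial_{\alpha\beta}u)=T(\partial_\alpha\varphi\times a_\beta)+O(\tilde G/\delta+\tilde G/r).$$

In particular $|T(\nabla^2u)|\le c\tilde G/t$. Applying (23) twice shows that $\partial_{\alpha\beta}Tu-T(\partial_{\alpha\beta}u)=O(\delta\tilde G/t)$.

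We insert these estimates into $\chi_{\alpha\beta}(v)=-(\partial_{\alpha\beta}v-\Gamma^\lambda_{\alpha\beta}\partial_\lambda v)\cdot n$ and freeze $n$. Using $-(\partial_\alpha\varphi\times a_\beta)\cdot n=(\partial_\alpha\varphi\times n)\cdot a_\beta$ and symmetrizing, we obtain

$$
t\chi(v)=t\,T\chi^0+O(\varepsilon\tilde G).\tag{27}
$$

The estimates (24), (26) and (27) prove the first half of (13). They also show $|\gamma(v)|+t|\chi(v)|\le c\tilde G$.

*Step 4: the solid displacement.* Write $L\xi-\xi=\operatorname{sym}(P\xi\otimes n)$, where $P$ is linear and constant in the frame. Set

$$W=\int_0^zP(T\gamma^0+z'\,T\chi^0)\,dz',\qquad\hat U=v+z\theta(v)+W.$$

Then $\hat U\in\mathcal V$ and $|W|\le ct\tilde G$. By (22), $|\nabla_xW|\le c(t/\delta)\tilde G$. Thus

$$e(W)=\operatorname{sym}(\partial_zW\otimes n)+O(\varepsilon\tilde G).$$

Together with (7), (26) and (27), this gives

$$e(\hat U)=L(T\gamma^0+z\,T\chi^0)+O(\varepsilon\tilde G).$$

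By (24), the proof of (13) is complete.

*Step 5: the load.* Consider the maps $\Xi(x)=x+sY(x)+y$ with $|y|\le s\le r$. They form a convex family, map $\omega$ injectively into $\hat\omega$, and have Jacobian $1+O(r)$. Integrating $\nabla\varphi$ along segments between two such maps gives

$$\|\varphi\circ\Xi-\psi\|_{L^2(\omega)}\le cr\|\nabla\varphi\|_{L^2(\hat\omega)}\le c\|G\|_{L^2}/r.$$

From the definition of $v$,

$$v(x)-u(x)=\int j(y)\int_0^\delta(Y(x)+y)^\alpha\big[\sigma_\alpha+(\varphi-\psi(x))\times a_\alpha\big]\big(x+sY(x)+sy\big)\,ds\,dy.$$

Therefore $\|v-u\|_{L^2(\omega)}\le c(\delta/r)\|G\|_{L^2}$. Finally,

$$U-v-z\theta(v)=(u-v)+z(\varphi-\psi)\times n+z\big(\psi\times n-\theta(v)\big)+R.$$

On each face, these four terms and $W$ have $L^2$ norm at most $c\varepsilon\|G\|_{L^2}$. Here we use (26) and $\|\tilde G\|_{L^2}\le3\pi\|G\|_{L^2}$. Lemma 1 with $w=1$ now gives (14). $\square$

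*Proof of Lemma 3.* Here $t$ is fixed, and constants may depend on $t$ and $p$. Take a Cartesian grid of mesh $1/N$ in $\mathbb R^3$. For each closed grid cube $Q\subset\Omega_c$, let $p_Q$ be the least power of 2 with $p_Q\ge\max_Qp$, and remove the concentric cube of side $(1-p_Q)/N$. Call the remaining set $\Sigma_N$. A fraction at most $3p_Q$ of $Q$ is left, so the weight bound holds for large $N$.

Suppose that the compliance bound fails for infinitely many $N$. Then there are loads $f_N$ of norm 1, with work $\ell_N$, and fields $U_N\in\mathcal V$ such that

$$
2\ell_N(U_N)-\int_{\Sigma_N}A[e(U_N)]\,d\nu>\mathrm{comp}(E_p,f_N)+s.\tag{28}
$$

Only finitely many values $p_Q$ occur. On each perforated cube we subtract a rigid motion, apply Korn's inequality and extend into the pore, as in [16]. This changes $U_N$ only in the pores and achieves

$$\int_{\Omega_t}|e(U_N)|^2\le c\int_{\Sigma_N}|e(U_N)|^2,$$

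with $c$ independent of $N$. By (28) and Korn's inequality on $\Omega_t$, the sequence is bounded in $H^1$. Along a subsequence, $U_N\rightharpoonup U$, with strong $L^2$ convergence in $\Omega_t$ and on the faces.

Let $B$ be a ball with $\overline B\subset\Omega_c$, and let $p_B=\min_{\overline B}p$. For $i=1,2,3$, let $\iota_N^i$ be the indicator function of the walls $\{\operatorname{dist}(NX_i,\mathbb Z)<p_B/2\}$. Within $B$ these walls lie in $\Sigma_N$, and $\iota_N^i\rightharpoonup p_B$ weak\*. For $l\ne i$,

$$\iota_N^i\,\partial_lU_N=\partial_l(\iota_N^iU_N)\rightharpoonup p_B\,\partial_lU.$$

Using $x^2\ge2xy-y^2$, we obtain for the Cartesian components with $l,l'\ne i$

$$\liminf\int_B\iota_N^i\,e_{ll'}(U_N)^2\,d\nu\ge p_B\int_Be_{ll'}(U)^2\,d\nu.$$

Every pair $(l,l')$ avoids at least one index $i$. Summing over the three families of walls gives

$$\liminf\int_{\Sigma_N\cap B}A[e(U_N)]\,d\nu\ge c_0p_B\int_B|e(U)|^2d\nu.$$

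We exhaust $\Omega_c$ by small disjoint balls and use weak lower semicontinuity outside $\Omega_c$. This yields

$$\liminf\int_{\Sigma_N}A[e(U_N)]\,d\nu\ge\int E_p[e(U)]\,d\nu.$$

Since $\ell_N(U_N)-\ell_N(U)\to0$, the left-hand side of (28) is at most $\mathrm{comp}(E_p,f_N)+o(1)$. This is a contradiction. $\square$
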